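# On the hardness of learning invariant networks with two channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing lets an invariant network describe many neurons with a few channels. Fully connected ReLU networks with a constant number of neurons are learnable in polynomial time from Gaussian inputs. Kiani et al. (2024) asked whether this extends to invariant networks with a constant number of channels, and whether invariant networks are cryptographically hard to learn. We show that hardness begins at two channels, for one bias-free convolutional layer with average pooling on inputs of length $n$. Correlational statistical query algorithms have complexity $2^{\Omega(\sqrt n)}$. General statistical query algorithms have complexity $n^{\Omega(\log n/\log\log n)}$, even with exact labels. With Gaussian label noise, no polynomial-time learner exists unless Learning with Errors is easy. One channel is learnable in polynomial time by recent work, so two is the smallest width at which hardness can occur.

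## 1 Introduction

A convolutional network with $k$ channels on inputs of length $n$ has $kn$ neurons but only $k$ filters. Its sample complexity reflects the smaller count. Much less is known about which count governs the running time of learning.

Kiani, Le, Lawrence, Jegelka and Weber (2024) showed that symmetry alone does not make shallow networks easy for correlational statistical query (CSQ) algorithms. Their exponential bound for convolutional networks (CNNs) uses $\Theta(n)$ channels, enough to symmetrize a network that was already hard. Without symmetry, width is the only obstacle: $k$ neurons are learnable in time $(nk/\epsilon)^{O(k)}$ (Diakonikolas and Kane, 2024). Kiani et al. therefore proposed extending such algorithms to $O(1)$ channels. They also asked for hardness beyond query models.

We find that weight sharing can create a hard function by itself. The shifts of two filters supply both the cancellations that hide a network from correlations and the averaging that hides it from nonlinear statistics of the label.

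**Our Contributions**

**Question.** *Are one-hidden-layer invariant networks with a constant number of channels learnable in polynomial time from Gaussian inputs?*

The answer is no in each of three models.

| Channels | Learner | Labels | Complexity |
|---|---|---|---|
| 1 | unrestricted | exact | polynomial (known, Sec. 6) |
| 2 | CSQ | exact | $2^{\Omega(\sqrt n)}$ (Theorem 2) |
| 2 | general SQ | exact | $n^{\Omega(\log n/\log\log n)}$ (Theorem 5) |
| 2 | unrestricted | Gaussian noise | superpolynomial under LWE (Theorem 7) |

As a warm-up, Sec. 3 subtracts from a filter's response that of its phase shift, which cancels all moments below order about $\sqrt n$. Sec. 4 places the spectrum of the filter on a set with no short additive relations. Pooling then erases the secret from the slowly varying part of every low power of the output. Sec. 5 simulates the remaining, oscillating part from Learning with Errors (LWE) samples. Complete proofs are in the appendices.

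### 1.1 Related work

CSQ lower bounds for one hidden layer are due to Goel et al. (2020) and Diakonikolas et al. (2020). The planar function of the latter is our building block, as it is for Kiani et al. For general statistical queries (SQ) with exact labels, Chen et al. (2022) proved hardness for two hidden layers, and we use an approximate form of their pairwise independence argument.

Song et al. (2021) and Li et al. (2024) proved cryptographic hardness with adversarial and Gaussian noise respectively, starting from continuous LWE (Bruna et al., 2021). Their networks build a periodic function from many neurons with different biases, which two bias-free channels cannot copy. We borrow the embedding of LWE samples into Gaussian space from Gupte et al. (2022).

On the algorithmic side, Chen et al. (2023) first learned any constant number of neurons in polynomial time. Brutzkus and Globerson (2017), Goel et al. (2018) and Du and Goel (2018) learn CNNs with a single filter under conditions on the patches. Waber et al. (2026) study feature learning for symmetry-related copies of one hidden feature.

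Transforming the label often defeats CSQ bounds (Andoni et al., 2014; Damian et al., 2024), which is why Sec. 4 needs a further idea. Choosing a Fourier support so that shift-invariant moments miss the phases comes from multi-reference alignment (Bandeira et al., 2020).

## 2 Background and Notation

Inputs are standard Gaussian, and $\|f\|$ is the corresponding $L^2$ norm. We write $e(\theta)=e^{2\pi i\theta}$. A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts. For $x\in\mathbb R^n$, let $(\mathsf S^rx)_j=x_{j-r}$, with indices modulo $n$. All statements concern sufficiently large $n$.

**CNN family.** The $k$-channel networks are
$$\mathcal H_{n,k}=\Big\{x\mapsto\sum_{c=1}^k\frac{a_c}{n}\sum_{r\in\mathbb Z_n}\operatorname{relu}\langle w_c,\mathsf S^rx\rangle\ :\ \|w_c\|=1,\ \sum_c|a_c|\le1\Big\}.$$
Up to scaling, this is the frame-averaged class of Kiani et al. for the cyclic group. A learner achieves error $\epsilon$ if, for every target $f$, it outputs some $\hat f$ with $\|\hat f-f\|\le\epsilon$ with probability at least $2/3$. The hypothesis need not be a network.

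The normalization is that of Diakonikolas and Kane (2024), and the goal is time $\operatorname{poly}(n,1/\epsilon)$. Rescaled to unit norm, as in Kiani et al., the targets of Theorems 2 and 5 are hard to learn to constant error.

### 2.1 Learning frameworks

An SQ algorithm submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\,\phi(x,f(x))$ up to an adversarial error $\tau$. A CSQ algorithm receives only correlations $\mathbb E[\phi(x)f(x)]$ with $\|\phi\|\le1$. We write $Q$ for the number of queries.

For unrestricted algorithms we work with real arithmetic and use the following assumption.

**Assumption 1 (LWE).** *There are a polynomially bounded modulus $p=p(m)\ge m$ and a known symmetric error distribution $\chi$ on $\mathbb Z_p$, with $\kappa_0:=\mathbb E\cos(2\pi\chi/p)\ge1/2$, such that the following holds. For uniform $s\in\{\pm1\}^m$, no polynomial-time algorithm distinguishes, with constant advantage, samples $(\mathbf c,\langle\mathbf c,s\rangle+\chi)$ with uniform $\mathbf c\in\mathbb Z_p^m$ from uniform samples.*

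For Gaussian errors, this follows from the worst-case quantum hardness of approximating the shortest vector problem within polynomial factors (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018).

## 3 Warm up: an exponential CSQ lower bound

**A filter and its phase shift.** Let $q\ge4$ be a power of two and $N=q^2$. For $x\in\mathbb R^N$, consider the Fourier coefficients
$$z_\ell=N^{-1/2}\sum_{j\in\mathbb Z_N}x_j\,e\big((1+q\ell)j/N\big),\qquad\ell\in\mathbb Z_q.$$
The frequencies $1+q\ell$ are distinct and no two sum to zero modulo $N$, so the $z_\ell$ are independent standard complex Gaussians. For a unit vector $u\in\mathbb R^q$, set
$$Y_b=e(b/N)\sum_\ell u_\ell\,e(\ell b/q)\,z_\ell,\qquad0\le b<q.\tag{1}$$
Each $Y_b$ is a standard complex Gaussian, and $|Y_b|\le\|x\|$. Define unit filters $w,w'$ by
$$\langle w,x\rangle=\sqrt2\operatorname{Re}Y_0,\qquad\langle w',x\rangle=\sqrt2\operatorname{Re}(e^{i\pi/q}Y_0).$$

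Shifting $x$ by $b+qj$ turns $Y_0$ into $e(j/q)Y_b$. The $2N$ neurons therefore split into $q$ groups. Group $b$ consists of $2q$ equally spaced directions in the plane of $Y_b$, alternating between the two channels. With opposite output weights, it computes a multiple of the function of Diakonikolas et al. (2020),
$$\Psi(Y)=-\frac{\pi q}{2}\sum_{j=0}^{2q-1}(-1)^j\operatorname{relu}\operatorname{Re}(e^{i\pi j/q}Y).$$
Its Fourier series (App. A) is
$$\Psi(re^{i\theta})=r\sum_{k\text{ odd}}\lambda_ke^{ikq\theta},\qquad\lambda_k=\frac{q^2}{k^2q^2-1},\qquad\sum_k\lambda_k<3.\tag{2}$$

**Family of hard functions.** For $n=dN$, split $x\in\mathbb R^n$ into $d$ independent blocks $x^{(i)}_j=x_{dj-i}$, $0\le i<d$. Define
$$h_u=\sum_{b}\Psi(Y_b),\qquad H_u(x)=\sum_{i}h_u(x^{(i)}).$$
Placing the entries of $w,w'$ on the multiples of $d$ shows that $H_u/(4qn)\in\mathcal H_{n,2}$, with output weights $\mp\pi/(8\sqrt2)$.

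**Theorem 2 (Exponential CSQ lower bound for two channels).** *Let $n$ be a power of two. Any CSQ algorithm that learns $\mathcal H_{n,2}$ to error $n^{-2}$ has $Q/\tau^2\ge2^{\Omega(\sqrt n)}$.*

*Proof sketch.* Take $q\approx\sqrt n$ and $u\in\{\pm q^{-1/2}\}^q$. By (2), $\Psi$ is orthogonal to all polynomials of degree below $q$. Two random choices of $u$ thus give exponentially small correlation. See App. A. ∎

## 4 SQ lower bound for exact labels

The warm-up does not protect against nonlinear queries. The fourth power of $h_u$ has a nonoscillating part that involves $\sum_b|Y_b|^4$, and this sum depends on $u$. We now remove that dependence from all low powers.

Call integers $t\ge2$ and $m$ *admissible* if $(\log q)^6\le m\le q^{1/(8t)}$.

**Lemma 3 (Frequency sets).** *For admissible $t,m$, draw $m^2$ independent uniform elements of $\mathbb Z_q$ and split them into groups $S_1,\dots,S_m$ of size $m$. With probability $1-o(1)$:*

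*(a) the elements are distinct, and two multisets of them with the same size $j\le t$ and the same sum are equal;*

*(b) $\big|\frac1m\sum_{\ell\in S_i}e(\ell b/q)\big|\le\frac1{4t}$ for every $i$ and every $b\not\equiv0\pmod q$.*

**Family of hard functions.** Fix such sets. For a secret $s\in\{\pm1\}^m$, let $u_\ell=s_i/m$ on $S_i$ and $u_\ell=0$ elsewhere. Write $h_s,H_s$ for the resulting functions. The nonoscillating part of $h_s^a$ is
$$M_a=\mathbb E_\theta\Big(\sum_b\Psi(e^{i\theta_b}Y_b)\Big)^a,$$
where the $\theta_b$ are independent uniform angles.

**Lemma 4 (Pooling hides the secret).** *As a function of $Y\in\mathbb C^q$, $M_a$ is a polynomial of degree at most $a$ in the real coordinates, and it vanishes for odd $a$. For $a\le t$, as a function of $x$, it does not depend on $s$.*

*Proof.* The summands are distributed as $|Y_b|\,\Xi_b$ with $\Xi_b$ independent, identically distributed and symmetric. So odd moments vanish, and an even moment is a symmetric polynomial of degree $a/2$ in the $|Y_b|^2$. By Newton's identities it is a polynomial in the sums
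$$\sum_b|Y_b|^{2j}=q\sum_{\ell_1+\dots+\ell_j=\ell_1'+\dots+\ell_j'}\ \prod_{i=1}^j u_{\ell_i}u_{\ell_i'}\,z_{\ell_i}\overline{z_{\ell_i'}},\qquad j\le a/2.$$
By Lemma 3(a), in each nonzero term $\ell'$ is a rearrangement of $\ell$. Every sign $s_i$ then appears to an even power. ∎

**Theorem 5 (SQ lower bound for two channels).** *Let $n$ be a power of two. Any SQ algorithm that learns $\mathcal H_{n,2}$ from exact labels to error $n^{-2}$ has $Q/\tau^2\ge n^{\Omega(\log n/\log\log n)}$.*

*Proof sketch.* We use $d\ge q^{11}$ blocks and study the characteristic function of $H_s-H_{s'}$. At low frequencies, Lemma 4 makes it nearly the same for almost all pairs $s,s'$. At high frequencies it is tiny, being a product over blocks. By Plancherel's theorem, the labels of two random inputs are nearly independent over the choice of target, up to a very fine resolution. Perturbing the two output weights removes the limit on resolution. This also makes the family infinite, which avoids the obstruction of Vempala and Wilmes (2019) for finite classes. See App. B. ∎

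**Remark 6 (Other groups).** The proof uses only the block structure. It applies to convolution over any group of order $n$ with a cyclic subgroup of order $2^j=n^{\Omega(1)}$: support the filters on a suitable subgroup of order $q^2$ and take its cosets as blocks. This includes translations of a $2^j\times2^j$ image.

## 5 Cryptographic lower bound

We now let labels be $f(x)+\sigma\mathcal N(0,1)$, with noise independent of $x$. A constant number of neurons remains learnable in time $\operatorname{poly}(n,1/\epsilon)$ in this model (Diakonikolas and Kane, 2024).

**Theorem 7 (LWE hardness for two channels).** *Let $\sigma=n^{-c}$ for any constant $c\ge0$. Under Assumption 1, no polynomial-time algorithm learns $\mathcal H_{n,2}$ to error $\sigma n^{-4}$. If the assumption holds against time $2^{m^\delta}$ for some $\delta>0$, learning requires time $n^{\Omega(\log n/\log\log n)}$.*

Running time includes evaluating the hypothesis.

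*Proof sketch.* The reduction never computes a label. It expands the conditional density of the noisy label in powers of $h_s(x)$ and keeps $t$ terms. Each power is the known function $M_a$ plus a mixture of waves $\cos\langle s,Z(x)\rangle$, where $Z(x)$ is linear in $x$ and nearly uniform modulo $2\pi$. One LWE sample gives an essentially unbiased estimate of one wave, and this suffices for rejection sampling. See App. C. ∎

## 6 Separation between one and two channels

Diakonikolas et al. (2026) learn any positive linear combination of $k$ ReLUs from Gaussian inputs in $\mathbb R^n$ in time $\operatorname{poly}(n,k,1/\epsilon)$. Zheng (2026) also treats positive networks that are the conditional mean of a noisy label. Up to one global sign, a single channel is such a combination with $k=n$. Their work thus gives the following.

**Corollary 8.** *$\mathcal H_{n,1}$ is learnable from exact labels in time $\operatorname{poly}(n,1/\epsilon)$.*

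Each of our hard targets is therefore a difference of two efficiently learnable invariant networks.

## 7 Discussion

For invariant networks, a bound on the number of channels does not play the role that a bound on the number of neurons plays without symmetry. An efficient learner for two or more channels needs a further assumption, such as short filters or a nondegenerate spectrum.

Several questions remain. Our constructions use the subgroups of $\mathbb Z_n$ and do not cover prime $n$. Theorem 7 concerns accuracy below the noise level, and we do not know a cryptographic bound for exact labels. Finally, Lemma 3(a) limits our method to quasi-polynomial bounds outside the CSQ model. It is open whether $O(1)$ channels can always be learned in quasi-polynomial time.

## A Properties of the hard functions

To obtain (2), substitute
$$\operatorname{relu}(\cos\theta)=\frac1\pi+\frac{\cos\theta}2+\frac2\pi\sum_{j\ge1}\frac{(-1)^{j+1}\cos2j\theta}{4j^2-1}$$
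into the definition of $\Psi$. The alternating sum multiplies the frequencies that are odd multiples of $q$ by $2q$ and removes the rest. Since $4\mid q$, all surviving terms have the same sign. Also $\sum\lambda_k\le\frac{16}{15}\cdot\frac{\pi^2}4<3$.

In particular $|\Psi(Y)|\le3|Y|$. For standard $Y$, we have $\mathbb E\Psi=0$ and $2\le\mathbb E\Psi^2\le9$.

**Lemma 9 (Decorrelation).** *Let $Y,W_1,\dots,W_r$ be complex linear forms in $z$. Suppose $Y$ is standard and its projection onto the span of the $W_i$ has norm $\rho$. If $g_1$ has only angular frequencies of absolute value at least $q$, then*
$$|\mathbb E\,g_1(Y)g_2(W)|\le\rho^q\|g_1\|\|g_2\|.$$

*Proof.* Polynomials of degree below $q$ have only angular frequencies below $q$. Hence the Hermite expansion of $g_1$ starts at degree at least $q$. Write $Y=\rho Y'+\sqrt{1-\rho^2}\,Y''$, with $Y'$ in the span and $Y''$ independent of $W$. Conditioning on $W$ multiplies the degree-$j$ Hermite component by $\rho^j$. Apply Cauchy–Schwarz. ∎

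**Proof of Theorem 2.** Write $n=dq^2$ with $d\in\{1,2\}$, and take $u\in\{\pm q^{-1/2}\}^q$. The $Y_b$ are then independent, so $\|H_u\|^2=dq\,\mathbb E\Psi^2$.

For independent uniform $u,u'$, Hoeffding's inequality gives $|\sum_\ell u_\ell u'_\ell e(\ell b/q)|\le1/2$ for all $b$, except with probability $4qe^{-q/16}$. So there are $K=\lfloor e^{q/40}\rfloor$ vectors that pairwise satisfy this bound. By Lemma 9, their normalized functions $H_u$ have pairwise correlations at most $q2^{-q}$.

The targets $H_u/(4qn)$ have norm at most one, so their Gram matrix has operator norm at most $1+Kq2^{-q}\le2$. Any query therefore has correlation exceeding $\tau$ in absolute value with at most $2/\tau^2$ targets. Let the oracle answer zero whenever this is valid. For each fixed random seed, all but $2Q/\tau^2$ targets lead to the same hypothesis. The targets are $\Omega(n^{-5/4})$ apart, so this hypothesis is accurate for at most one. Thus $2Q/\tau^2+1\ge2K/3$. ∎

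From now on $t,m$ are admissible, so $t\le\log q$. A quantity is *negligible* if it is at most $\exp(-\Omega(\log^4q))$. Negligible quantities absorb factors $q^{O(t)}$.

**Proof of Lemma 3.** Two distinct multisets of $t$ indices give a linear equation with a nonzero coefficient of absolute value at most $t$. It holds modulo $q$ with probability at most $t/q$. There are at most $m^{4t}\le\sqrt q$ such pairs, and smaller multisets can be padded. This proves (a). In (b), each of at most $mq$ inequalities fails with probability at most $4e^{-m/(64t^2)}$ by Hoeffding's inequality. ∎

**Expansion into modes.** By (2), $(\sum_b\Psi(Y_b))^a$ is a combination of the *modes*
$$\prod_b|Y_b|^{a_b}e^{iqk_b\arg Y_b},\qquad\sum_ba_b=a,\tag{3}$$
with coefficients of total absolute value at most $(3q)^a$. Each mode involves at most $a$ variables. Call a mode *oscillating* if some $k_b\ne0$. The other modes sum to $M_a$.

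Call $s,s'$ *separated* if $|\langle s,s'\rangle|\le m/(4t)$. A uniform pair fails to be separated with negligible probability, at most $2e^{-m/(32t^2)}$.

**Lemma 10 (Matching moments).** *For every $s$, $\mathbb Eh_s^2\ge q$. There are numbers $\mu_a$ such that every separated pair satisfies $\mathbb E(h_s-h_{s'})^2\ge q$ and*
$$|\mathbb E(h_s-h_{s'})^a-\mu_a|\le2^{-q/2}\qquad(a\le t).$$

*Proof.* Consider the $2q$ variables (1) belonging to the two secrets. Their pairwise correlations have modulus at most $1/(4t)$. For different indices $b$ this follows from Lemma 3(b), and for equal indices from separation. Lemma 9 and $\mathbb E\Psi^2\ge2$ give both second-moment bounds. The first does not use separation.

Expand $(h_s-h_{s'})^a$ into modes in these $2q$ variables, with total coefficient at most $(6q)^a$. The nonoscillating modes sum to $\sum_j\binom aj(-1)^jM_jM_{a-j}$. Let $\mu_a$ be its expectation, which is independent of the secrets by Lemma 4.

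In an oscillating mode, pick a variable with nonzero frequency. The Gram matrix of the other variables has eigenvalues at least $3/4$. The squared projection onto their span is thus at most $\frac43t/(4t)^2<1/4$. By Lemma 9, Hölder's inequality and $\mathbb E|Y|^{2j}=j!$, the mode has expectation at most $t!\,2^{-q}$ in absolute value. Summing over modes proves the claim. ∎

## B SQ hardness proofs

Let $q$ be the largest power of two with $q^{13}\le n$, so that $d=n/q^2\ge q^{11}$. Set
$$m=\lceil\log^6q\rceil,\qquad t=\Big\lfloor\frac{\log q}{8\log m}\Big\rfloor,\qquad\eta=q^{-t}=n^{-\Omega(\log n/\log\log n)}.$$
Up to scaling, the sum of the two channels on one block is
$$g_s=\frac1q\sum_b\sum_{j=0}^{2q-1}\operatorname{relu}\operatorname{Re}(e^{i\pi j/q}Y_b).$$
It satisfies $0\le g_s\le2\sum_b|Y_b|$ and $\mathbb Eg_s=q/\sqrt\pi$. The rotation $z\mapsto e^{i\pi/q}z$ fixes $g_s$ and negates $h_s$, so $\mathbb E\,g_sh_s=0$. Put $G_s(x)=\sum_ig_s(x^{(i)})$.

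Draw $\omega=(s,\alpha,\beta)$ uniformly from $\{\pm1\}^m\times[0,\eta]^2$, and let
$$f_\omega=(1+\alpha)H_s+\beta G_s.$$
Then $f_\omega/(4qn)\in\mathcal H_{n,2}$. We omit this fixed scaling until the end. Call $\omega,\omega'$ separated if their secrets are.

**Lemma 11 (Sums over blocks).** *Let $\varphi:\mathbb R^N\to\mathbb R$ be positively homogeneous of degree one, with $|\varphi(x)|\le16q\|x\|$ and $\mathbb E\varphi^2\ge1$. Let $\Phi=\sum_i\varphi(x^{(i)})$. Then $|\mathbb Ee^{i\xi\Phi}|\le e^{-\Omega(q)}$ for all $|\xi|\ge q^{-3}$, and $\Pr[|\Phi|\le\eta]=O(\eta)$.*

*Proof.* Write a block as $Rv$, with $v$ uniform on the sphere. The density of $R$ is at least an absolute constant on $[\sqrt{N-1},\sqrt{N-1}+1]$. Its law therefore contains a constant multiple of the uniform law on that interval. This gives $|\mathbb Ee^{i\xi R}|\le1-c\min(\xi^2,1)$ for an absolute $c>0$.

Since $|\varphi(v)|\le16q$ and $\mathbb E\varphi(v)^2\ge1/N$,
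$$|\mathbb Ee^{i\xi\varphi}|\le1-c\,\mathbb E\min(\xi^2\varphi(v)^2,1)\le1-\frac{c\min(\xi^2,1)}{256q^4}.$$
Raising this to the power $d\ge q^{11}$ proves the first claim. The second follows from Esseen's inequality,
$$\Pr[|\Phi|\le\eta]\le O(\eta)\int_{-1/\eta}^{1/\eta}|\mathbb Ee^{i\xi\Phi}|\,d\xi.\qquad∎$$

Define $K_\xi(\omega,\omega')=\mathbb E_x\exp\big(i\xi(f_\omega(x)-f_{\omega'}(x))\big)$.

**Lemma 12 (Characteristic functions).** *If $|\xi|\ge q^{-3}$, then $|K_\xi|\le e^{-\Omega(q)}$ on separated pairs. If $|\xi|<q^{-3}$, its values on any two separated pairs differ by $O(n\eta)$.*

*Proof.* We have $K_\xi=(\mathbb Ee^{i\xi\varphi})^d$, where $\varphi$ differs from $h_s-h_{s'}$ by $O(q\eta)$ in $L^2$. By Lemma 10, $\varphi$ satisfies the hypotheses of Lemma 11. This gives the first claim.

For $|\xi|<q^{-3}$, Taylor's theorem and Lemma 10 give
$$\mathbb Ee^{i\xi\varphi}=\sum_{a<t}\frac{(i\xi)^a\mu_a}{a!}+O(\eta),$$
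because $|\xi|^t\,\mathbb E|h_s-h_{s'}|^t/t!\le(6q|\xi|)^t\le\eta$. Taking $d$-th powers in the unit disc multiplies differences by at most $d$. ∎

Let $D_x$ and $D_{x,x'}$ be the laws of $f_\omega(x)$ and $(f_\omega(x),f_\omega(x'))$ over random $\omega$.

**Lemma 13 (Approximate pairwise independence).** *For independent Gaussian $x,x'$,*
$$\gamma:=\mathbb E\,d_{\rm TV}(D_{x,x'},D_x\otimes D_{x'})=O(n^{3/2}\eta^{1/2}).$$

*Proof.* Outside a negligible event, $\|x\|,\|x'\|\le2\sqrt n$. Then $H_s$, $G_s$ and $f_\omega$ have absolute value at most $16n$ at both points.

*Step 1: adding fine noise.* Given $s,x,x'$, the pair of labels is an affine function of $(\alpha,\beta)$ with matrix
$$J=\begin{pmatrix}H_s(x)&G_s(x)\\H_s(x')&G_s(x')\end{pmatrix}.$$
Given $s$ and $x'$, its determinant is $r\,(H_s(x)\cos\psi+G_s(x)\sin\psi)$ for some fixed $\psi$ and $r\ge|H_s(x')|$. Orthogonality of $h_s$ and $g_s$ gives $\mathbb E(h_s\cos\psi+g_s\sin\psi)^2\ge1$. Applying Lemma 11 to both factors, $|\det J|\ge\eta^2$ except with probability $O(\eta)$. In that case $\|J^{-1}\|=O(n/\eta^2)$.

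Translating the labels by a vector $v$ translates the square $[0,\eta]^2$ by $J^{-1}v$. This changes their law by $O(n\|v\|/\eta^3)$ in total variation. So adding independent $\mathcal N(0,\zeta^2)$ noise to each label, with $\zeta=\eta^5$, changes $D_{x,x'}$ and its marginals by $O(\eta)$ on average.

*Step 2: comparing the smoothed laws.* Let $\Delta$ be the smoothed density of $D_{x,x'}$ minus that of $D_x\otimes D_{x'}$. Let $C(\xi,\xi')$ be the difference of the unsmoothed characteristic functions. Take independent $\omega_1,\dots,\omega_4$ and write $K^{ij}=K(\omega_i,\omega_j)$. Expanding the square gives
$$\mathbb E_{x,x'}|C(\xi,\xi')|^2=\mathbb E\big[K^{12}_\xi K^{12}_{\xi'}\big]-2\operatorname{Re}\mathbb E\big[K^{12}_\xi K^{13}_{\xi'}\big]+\mathbb E\big[K^{12}_\xi K^{34}_{\xi'}\big].$$
All these pairs are separated outside a negligible event. By Lemma 12, the expression is $O(n\eta)$ when $|\xi|,|\xi'|<q^{-3}$, and uniformly negligible otherwise. Since $\zeta^{-2}=q^{O(t)}$, Plancherel's theorem yields
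$$\mathbb E\int\Delta^2=\frac1{4\pi^2}\iint\mathbb E|C|^2\,e^{-\zeta^2(\xi^2+\xi'^2)}\,d\xi\,d\xi'=O(n\eta).$$
The expected mass of either law outside $[-17n,17n]^2$ is negligible. Cauchy–Schwarz on this square gives $\mathbb E\int|\Delta|=O(n\sqrt{n\eta})$. ∎

**Proof of Theorem 5.** For any query $\phi$,
$$\operatorname{Var}_\omega\mathbb E_x\phi(x,f_\omega(x))=\mathbb E_{x,x'}\operatorname{Cov}_\omega\big(\phi(x,f_\omega(x)),\phi(x',f_\omega(x'))\big)\le2\gamma.$$
Let the oracle return the average over $\omega$ whenever this is valid. Fix the learner's seed. By Chebyshev's inequality, all answers equal these averages except with probability $2\gamma Q/\tau^2$, and then the learner outputs one fixed hypothesis.

By Lemma 10, separated targets are at distance at least $(\sqrt{dq}-1)/(4qn)>2n^{-2}$ after scaling. The set of $\omega$ for which the fixed hypothesis is accurate thus contains no separated pair, so it has negligible probability. Hence $2\gamma Q/\tau^2\ge2/3-o(1)$, and Lemma 13 finishes the proof. ∎

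## C Cryptographic hardness proofs

Here $n=q^2$, so there is one block. For $\nu,Y\in\mathbb C^q$, write $\nu\cdot Y=\operatorname{Re}\sum_b\nu_bY_b$.

### C.1 Powers of the target as mixtures of waves

The linear parts of the ReLUs in $\Psi$ cancel, so
$$\Psi(Y)=-\frac{\pi q}4\sum_{j=0}^{2q-1}(-1)^j\,|\operatorname{Re}(e^{i\pi j/q}Y)|.$$
On $[-q,q]$ we have
$$|v|=\frac q2-\frac{2q}{\pi^2}\sum_{k\text{ odd}}k^{-2}e^{i\pi kv/q},$$
and these coefficients have total absolute value $q$. Substitute this series into $\sum_b\Psi(Y_b)$ and call the result $\tilde h(Y)$. The two functions agree when all $|Y_b|\le q$.

The coefficients of $\tilde h$, listed by $(b,j,k)$, have total absolute value $B=\pi q^4/2$. Sample $a$ terms independently, with probabilities proportional to these absolute values. Let $\varepsilon$ be the product of their signs and $\nu$ the sum of their frequencies. Then
$$\tilde h(Y)^a=B^a\,\mathbb E[\varepsilon\cos(\nu\cdot Y)].$$
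The pair $(\varepsilon,\nu)$ is efficiently samplable without $s$, and $\nu$ has at most $a$ nonzero coordinates. Define the high-pass weight
$$W(\nu)=\big(1-e^{-\|\nu\|^2/(4\sqrt q)}\big)^t\,\mathbf 1[\|\nu\|\ge q^{1/8}].$$

**Lemma 14 (Only high frequencies carry the secret).** *For $1\le a<t$ and every $s$,*
$$\mathbb E_x\Big|h_s^a-M_a-B^a\,\mathbb E_{\varepsilon,\nu}[\varepsilon W(\nu)\cos(\nu\cdot Y)]\Big|\le2B^aq^{-t/4}.$$

*Proof.* Regard $P=(\sum_b\Psi(Y_b))^a$, $\tilde h^a$ and $M_a$ as functions on $\mathbb C^q$. Let $T$ be the operator that averages over independent complex Gaussian noise of variance $q^{-1/2}$ in each coordinate. We may assume all $|Y_b|\le q^{1/8}$, since by Cauchy–Schwarz the complementary event contributes negligibly.

First, $T^j(P-M_a)$ is negligible for $1\le j\le t$. To see this, take an oscillating mode (3). Its noisy expectation factors over $b$. Choose $b$ with $k_b\ne0$, and condition on the modulus $r$ of the perturbed $Y_b$. Its argument then has density proportional to $\exp(2\varrho\cos(\theta-\theta_0))$, where $\varrho=r|Y_b|\sqrt q/j$. The Fourier coefficient of order $k\ge0$ of this law has modulus
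$$I_k(2\varrho)/I_0(2\varrho)\le\varrho^k/k!,$$
by termwise comparison of the Bessel series. Outside a negligible event, $r\le2q^{1/8}$ and so $\varrho\le2q^{3/4}$. The bound is then at most $2^{-q}$ for $k\ge q$. The remaining factors and the sum over modes cost only $q^{O(t)}$.

Second, $T^j(\tilde h^a-P)$ is negligible for $0\le j\le t$, since the functions agree unless a perturbed coordinate exceeds $q$ in modulus.

Third, $I-T$ lowers the degree of a polynomial, so $(I-T)^tM_a=0$ by Lemma 4.

Expanding $(I-T)^t$ binomially, we conclude that, up to negligible errors,
$$(I-T)^t\tilde h^a\approx(I-T)^t(P-M_a)\approx P-M_a.$$
Finally, $T$ multiplies $\cos(\nu\cdot Y)$ by $e^{-\|\nu\|^2/(4\sqrt q)}$. Discarding the frequencies with $\|\nu\|<q^{1/8}$ from $(I-T)^t\tilde h^a$ therefore costs at most $B^aq^{-t/4}$. ∎

### C.2 Simulating examples

By (1), $\nu\cdot Y=\langle s,Z(x)\rangle$, where
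$$Z_i(x)=\frac1m\operatorname{Re}\sum_{\ell\in S_i}z_\ell\sum_b\nu_b\,e(b/N)\,e(\ell b/q).$$
These linear forms do not involve $s$. They are independent because the $S_i$ are disjoint. Since $\nu$ has fewer than $t$ nonzero coordinates, Lemma 3(b) gives $\operatorname{Var}Z_i\ge3\|\nu\|^2/(8m)$. When $W(\nu)\ne0$, this is $\Omega(q^{1/8})$. The density of $Z\bmod2\pi$ relative to the uniform law is then within a negligible amount of $1$ everywhere.

Put $L=qB$ and $\kappa=\kappa_0e^{-1/2}$, and let $\mathrm{He}_a$ be the probabilists' Hermite polynomials. The following trial consumes one challenge sample $(\mathbf c,c_0)$.

1. Draw $a$ uniformly from $\{1,\dots,t-1\}$, and draw $(\varepsilon,\nu)$ for this $a$.
2. Set $\vartheta=2\pi\mathbf c/p+\mathcal N(0,I_m/m)\bmod2\pi$. If $W(\nu)\ne0$, draw a Gaussian $x$ conditioned on $Z(x)\equiv\vartheta\pmod{2\pi}$. Otherwise draw an unconditioned Gaussian $x$.
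3. Draw $v\sim\mathcal N(0,1)$ and compute
$$A=(t-1)\frac{\mathrm{He}_a(v)}{a!\,L^a}\Big(M_a(x)+\kappa^{-1}B^a\varepsilon W(\nu)\cos(2\pi c_0/p)\Big).$$
4. Accept $(x,v)$ with probability $(1+A)/2$, clipped to $[0,1]$.

Step 2 requires only one-dimensional discrete Gaussian sampling followed by linear conditioning. By Lemma 4, $M_a(x)$ can be computed using the secret $(1,\dots,1)$, as a moment of a sum of $q$ independent variables. Repeat the trial until it accepts.

**Lemma 15 (Simulation).** *Each trial accepts with probability $1/2+o(1)$. On LWE samples with secret $s$, the output is within $O(q^{-t/4})$ in total variation of $(x,\,h_s(x)/L+\mathcal N(0,1))$ with Gaussian $x$. On uniform samples, it is within the same distance of a law invariant under $v\mapsto-v$.*

*Proof.* For $k_0\in\{0,\pm1\}$, weight the law of $\vartheta_i$ by $e(k_0\mathbf c_i/p)$. The resulting density relative to the uniform law is
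$$\sum_{k\equiv k_0\ (\mathrm{mod}\ p)}e^{-k^2/(2m)}e^{ik\vartheta_i}=e^{-k_0^2/(2m)}e^{ik_0\vartheta_i}+O(e^{-m/4}).$$
Take products over $i$. Up to uniformly negligible errors, $\vartheta$ has density $1$, and on LWE samples its law weighted by $\cos(2\pi c_0/p)$ has density $\kappa\cos\langle s,\vartheta\rangle$.

When $W(\nu)\ne0$, integrality of $s$ gives $\langle s,\vartheta\rangle\equiv\nu\cdot Y\pmod{2\pi}$. So, given $(a,\varepsilon,\nu)$ and up to negligible errors, $x$ is Gaussian and the conditional mean of $\kappa^{-1}\cos(2\pi c_0/p)$ given $x$ is $\cos(\nu\cdot Y)$.

Next, $|\mathrm{He}_a(v)|/a!\le(1+|v|)^a$, and $|M_a|\le B^a$ when $\|x\|\le q^2$. If also $|v|\le\sqrt q$, then $|A|\le5t(1+\sqrt q)/q\le1$. By Gaussian tail bounds, clipping has a negligible effect.

Now apply Lemma 14, using $\mathbb E|\mathrm{He}_a(v)|\le a!$ and $B/L=1/q$. Up to total mass $O(q^{-t/4})$, the accepted pairs have density
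$$\frac12\sum_{a=0}^{t-1}\frac{\mathrm{He}_a(v)}{a!}\Big(\frac{h_s(x)}L\Big)^a$$
relative to the Gaussian law of $(x,v)$.

The sum is the Taylor polynomial of the likelihood ratio of $\mathcal N(\theta,1)$ to $\mathcal N(0,1)$, evaluated at $\theta=h_s(x)/L$. Taylor's formula for translates of the Gaussian density bounds the $L^1$ remainder by $|\theta|^t\,\mathbb E|\mathrm{He}_t|/t!\le|\theta|^t$. Its expectation is at most $(3q/L)^t\,t!\le q^{-t}$. This proves the claims for LWE samples.

On uniform samples, the cosine has conditional mean zero. The same calculation gives the displayed density with $M_a$ in place of $h_s^a$. That density has total mass $1/2$, and it is even in $v$ because $M_a=0$ for odd $a$. ∎

### C.3 Proof of Theorem 7

Suppose a learner runs in time $n^C$, with $C$ an integer. Set $t=8C+32$. Given a challenge of dimension $m$, let $q$ be the least power of two with $q\ge m^{8t}$, and let $n=q^2$. These parameters are admissible for large $m$. Draw the sets of Lemma 3.

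Run the learner on simulated examples $(x,\sigma v)$, enforcing its time bound, and let $\hat f$ be its hypothesis. Estimate $\mathbb E[\operatorname{sign}\hat f(x)\operatorname{sign}v]$ from $q^{13}$ fresh simulated examples. Answer "LWE" if the estimate exceeds $q^{-6}/6$.

On uniform samples, Lemma 15 bounds the expectation by $O(q^{-8})$ for every $\hat f$. By Hoeffding's inequality, we answer "LWE" with probability $o(1)$.

On LWE samples, write $\theta=h_s/L$, so that $\sigma\theta\in\mathcal H_{n,2}$. The learner's input is within $O(n^Cq^{-t/4})=o(1)$ in total variation of genuine examples. So $\|\hat f/\sigma-\theta\|\le q^{-8}$ with probability at least $2/3-o(1)$.

By Lemma 10 and Hölder's inequality,
$$\mathbb E|h_s|\ge\frac{(\mathbb Eh_s^2)^{3/2}}{(\mathbb Eh_s^4)^{1/2}}\ge\frac{q^{3/2}}{16q^2}.$$
Hence $\mathbb E|\theta|\ge q^{-6}$, while $\mathbb E\theta^2=O(q^{-8})$.

The function $\psi(\theta)=\mathbb E\operatorname{sign}(\theta+\mathcal N(0,1))$ has the sign of $\theta$ and satisfies $|\theta|/2-\theta^2\le|\psi(\theta)|\le|\theta|$. Wherever $\hat f$ and $\theta$ disagree in sign, $|\theta|\le|\hat f/\sigma-\theta|$. Therefore
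$$\mathbb E[\operatorname{sign}(\hat f)\,\psi(\theta)]\ge\tfrac12\mathbb E|\theta|-\mathbb E\theta^2-2q^{-8}\ge q^{-6}/3.$$
By Lemma 15 and Hoeffding's inequality, we answer "LWE" with probability at least $2/3-o(1)$. The distinguisher takes time $q^{O(t)}=\operatorname{poly}(m)$, contradicting Assumption 1.

For the second statement, take $C=\lfloor m^{\min(\delta/3,\,1/7)}\rfloor$ in the same reduction. Then $\log q=\Theta(t\log m)$, so the parameters remain admissible and $C=\Theta(\log n/\log\log n)$. A learner running in time $n^C$ would give a distinguisher running in time $q^{O(t)}=\exp(O(t^2\log m))\le2^{m^\delta}$. ∎
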